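# SMALLEST LOSS, POOR GENERATOR: A TRAINING PATH CAN REPLACE THE STOP-GRADIENT ONLY AT EXPONENTIAL COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The averaged loss of consistency tuning is a poor guide to the quality of the one-step generator. The distribution of training noise levels, or training path, can be chosen to make training fast, as measured by its resistance $R$. We ask whether it can instead be chosen so that a small loss implies a good generator, and at what resistance. For the squared loss we prove the following. (i) For all data with finite, positive variance and every training path, the minimiser of the loss has Wasserstein error $\Omega(1/\log R)$. (ii) Under every path, some generator with error at least $\varepsilon$ has a loss within a factor $1+e^{-\Omega(1/\varepsilon)}$ of the minimum. (iii) For bounded or Gaussian data and a positive lowest noise level, the least variance that a minimiser can miss is $(2\Theta^2+o(1))/\log R$, where $\Theta$ is the length of a curve traced by the ideal consistency map. An exponentially decaying path attains this value. (iv) In a chain model of training without the stop-gradient, the same law holds with the budget $S$ in place of $R$, even if the path changes during training. With the stop-gradient, the error is $O(1/S)$.

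## 1 INTRODUCTION

Consistency tuning trains a network to give the same output on two noisy copies of an image (Song et al., 2023; Geng et al., 2025). Anonymous (2027) studies the distribution of the noise levels of these copies, calls it the training path, and makes two observations. First, the averaged loss does not certify the generator. This is proved for data consisting of one point, under paths with no mass at the start level, and across 36 tuned models the rank correlation between the loss and sample quality is $-0.09$. Second, in a chain model of training, the speed is governed by a quantity called the resistance of the path.

That work treats the two observations separately, and chooses the path for speed. But the path also defines the loss. We therefore ask: **is there a training path under which a small averaged loss does imply a good generator, and how large must its resistance be?**

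The existing counterexample does not settle this, because a point mass at the start level removes it. It is also known that the ideal map does not minimise the loss (Section 2), but this does not say how close a well-chosen path can bring the minimiser.

We show that such paths exist and that all of them are exponentially slow. Accuracy $\varepsilon$ requires resistance $e^{c/\varepsilon}$, and $e^{C/\varepsilon}$ is enough. The reason is that the loss pulls both ends of a pair together. Information then moves up and down the noise levels like a random walk, and each move averages away some variance. Only a steep fall in the weights can make the walk go mostly in one direction. The stop-gradient gives it one direction at no cost in resistance.

We make three contributions. (i) A universal bound: an exact identity gives the variance that a minimiser misses, and implies a lower bound with explicit constants for every data distribution, path and pairing (Theorem 1, Corollary 2). (ii) A sharp law: we determine the error of every path up to constant factors (Theorem 3), and the optimal trade-off with its leading constant (Theorem 4). (iii) A separation: without the stop-gradient no schedule of paths avoids the exponential cost, whereas stopping any fixed fraction of the gradient makes the cost linear in $1/\varepsilon$ (Theorem 4, Proposition 5).

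## 2 PRELIMINARIES AND RELATED WORK

**Noise levels and the ideal map.** Let $x_0\sim\rho$ be an image in $\mathbb R^d$, centred so that $\mathbb Ex_0=0$, and let $z$ be independent standard Gaussian noise. Put $X_t=x_0+tz$, with distribution $\rho_t$. Levels run from a lowest level $a\ge0$ to a start level $T>a$. We write $|\cdot|$ for the Euclidean norm, $\langle U,U'\rangle=\mathbb E[U\cdot U']$ and $\|U\|^2=\langle U,U\rangle$. The conditional expectation $\Pi_t=\mathbb E[\,\cdot\mid X_t]$ is an orthogonal projection. Two constants of the data recur:

$$\sigma^2=\|X_a\|^2,\qquad M=\|X_a-\Pi_TX_a\|^2 .$$

They are the total variance of the target and the error of the best denoiser at the start level.

The probability-flow ODE is $\dot x=v(x,t)$, with $v(x,t)=\mathbb E[z\mid X_t=x]$. The ideal map $f^*(\cdot,t)$ follows it from level $t$ to level $a$, and carries $\rho_t$ to $\rho_a$ (Song et al., 2021). We put $Y^*_t=f^*(X_t,t)$, so that $\|Y_t^*\|=\sigma$.

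**Training paths and the averaged loss.** A **training path** consists of levels $a=t_0<\dots<t_N=T$ and probabilities $p_{ij}$ on unordered pairs of distinct levels. A pair with $p_{ij}>0$ is a **link**, and the links must connect all levels. The loss is divided by the gap, so a link has **rate** $\lambda_{ij}=\lambda_{ji}=p_{ij}/|t_i-t_j|$. A **chain** links only neighbouring levels, but we allow any pairing.

A network $f$ with $f(x,a)=x$ has outputs $Y_i=f(X_{t_i},t_i)$, which we take to be square-integrable. Its averaged loss is

$$\mathcal L(Y)=\sum_{i<j}\lambda_{ij}\|Y_i-Y_j\|^2. \tag{1}$$

We use the squared norm, as does the chain model in which the resistance was defined. Section 5 treats the unsquared norm.

The generator starts from $\rho_T$, so there is no start mismatch. Its **error** $\mathcal E$ is the 2-Wasserstein distance between the distribution of $Y_N$ and $\rho_a$. Its **missing variance** is $V=\sigma^2-\|Y_N\|^2$. The triangle inequality gives

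$$\mathcal E\ \ge\ \sigma-\|Y_N\|\ \ge\ V/(2\sigma). \tag{2}$$

**Resistance.** Regard the rates as conductances (Doyle & Snell, 1984). The **voltage** $g$ is the solution of

$$g_0=0,\qquad \sum_j\lambda_{ij}(g_i-g_j)=\mathbf 1\{i=N\}\quad(1\le i\le N), \tag{3}$$

and the **resistance** is $R=g_N$. The maximum principle gives $0\le g_i\le R$. On a chain, $R=\sum_i1/\lambda_{i-1,i}$, which is the definition of Anonymous (2027).

**The loss without the stop-gradient.** Pairs that share their noise add a variance term to the distillation loss (Boffi et al., 2025; Issenhuth et al., 2025). Kim et al. (2026) derive the resulting stationarity equation. They, Goldstein et al. (2026) and Shen et al. (2026) show that the true flow map is in general not stationary once the stop-gradient is removed. With the stop-gradient, the continuous-time functional flow converges to it (Shen et al., 2026; Nath et al., 2026). The corresponding bias of the mean squared temporal-difference error is well known (Baird, 1995; Sutton & Barto, 2018, Section 11.5; Jia & Zhou, 2022). These results establish that a bias exists. To our knowledge, none bounds the generator's error from below over all weightings, or finds the best weighting.

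**Exponential weights.** Exponential weights in time are a classical way to make a variational problem approximate an evolution equation (Mielke & Stefanelli, 2011). Related causal weights are used for physics-informed networks (Wang et al., 2024). Our upper bound borrows this idea, and our lower bound shows that no other choice improves on it.

## 3 EXPONENTIAL TRAINING PATHS

Even the ideal output $Y_t^*$ changes with $t$, because the points $x_0+tz$ do not follow the ODE. We measure levels by the length of this curve:

$$\theta(t)=\int_a^t\Big\|\frac{d}{dr}Y^*_r\Big\|\,dr,\qquad \Theta=\theta(T). \tag{4}$$

For $\rho=\mathcal N(0,\varsigma^2I)$, for example, $\Theta=\sigma\{\arctan(T/\varsigma)-\arctan(a/\varsigma)\}$ and $M=\sigma^2\sin^2(\Theta/\sigma)$.

The **exponential path** of steepness $\Lambda\ge1$ is the chain with

$$N=\lceil\Lambda^2\rceil,\qquad \theta(t_i)=i\Theta/N,\qquad \lambda_{i-1,i}\propto e^{-\Lambda i/N}. \tag{5}$$

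It nearly starves the links just below the start, which is the opposite of what speed requires. We use it to show that our lower bounds are attained, and do not propose it as a training method.

## 4 THEORY OF THE AVERAGED LOSS

**Assumptions.** (A1) The data have a finite second moment and are not a single point, so that $M>0$. (A2) In addition to (A1), $a>0$ and $\rho$ is either boundedly supported or Gaussian. Images with the usual lowest level $a=0.002$ satisfy both. Unless stated otherwise, constants depend only on $\rho$, $a$ and $T$. All proofs are in Appendix A.

Call a network **calibrated** if, for each $i\ge1$, the derivative of (1) under $Y_i\mapsto hY_i$ vanishes at $h=1$. The minimiser of (1) over all networks is calibrated. So is every stationary point of (1) in any architecture with a separate output gain at each level, whatever other weights it shares.

**Theorem 1 (The smallest loss gives a poor generator).** *Assume (A1). For every training path and every calibrated network,*

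$$V=\sum_{i<j}\lambda_{ij}(g_i+g_j)\,\|Y_i-Y_j\|^2. \tag{6}$$

*Moreover $R\,\mathcal L(Y)\ge M$, and*

$$\mathcal E\ \ge\ \frac V{2\sigma}\ \ge\ \frac{M}{4\sigma\log\big(2R\,\mathcal L(Y)/M\big)}. \tag{7}$$

By (6), the missing variance is the averaged loss with each link reweighted by its voltage. Any network can be calibrated by fitting $N$ gains. A network whose error is below the right side of (7) therefore has a rescaled copy with a smaller loss and a larger error.

The network $f(x,t)=x$ has loss $d\bar\Delta$, where $\bar\Delta=\sum_{i<j}p_{ij}|t_i-t_j|\le T$ is the mean gap. For the minimiser we may thus replace $\mathcal L(Y)$ by $d\bar\Delta$ in (7). A uniform path on evenly spaced levels has $R\bar\Delta=(T-a)^2$ for every $N$, so refining the chain does not remove the error.

**Corollary 2 (Every path has an exponentially small margin).** *Assume (A1). For every training path and every $\varepsilon>0$, some network has $\mathcal E\ge\varepsilon$ and loss at most $(1+\eta_\varepsilon)\min\mathcal L$, where*

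$$\eta_\varepsilon=\frac{2\varepsilon^2}{M}\exp\Big(-\frac{M}{4\sigma\varepsilon}\Big). \tag{8}$$

The margin (8) does not depend on the path, the pairing or the number of levels. If the resistance is moderate, the minimiser itself is poor. If it is very large, the loss barely notices a shift of the generator.

To study training we use a **chain model** in which each level has its own function, fitted on the actual noisy pairs. A **schedule** with budget $S$ gives piecewise constant probabilities $p_{ij}(s)$, $0\le s\le S$, on any finite set of levels from $a$ to $T$. The links need not be connected at each time. Training keeps $Y_0=X_a$, starts from the exact denoiser $Y_i(0)=\Pi_{t_i}X_a$, and follows

$$\dot Y_i=-\sum_jc_{ij}(s)\,\big(Y_i-\Pi_{t_i}Y_j\big),\qquad c_{ij}=\begin{cases}\lambda_{ij},&j<i,\\ \beta\lambda_{ij},&j>i.\end{cases} \tag{9}$$

Here $\beta\in[0,1]$ is the fraction of the gradient that reaches the target, as in the residual algorithms of Baird (1995). The stop-gradient is $\beta=0$. The case $\beta=1$ is gradient flow on $\mathcal L/2$, with the $L^2(\rho_{t_i})$ metric at level $i$.

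We solve (9) with a two-way version of the walker of Anonymous (2027). It starts at level $N$, jumps from $i$ to $j$ at rate $c_{ij}(S-u)$ at time $u$, and stops at level $0$. If it has not stopped by time $S$, it makes one last jump to $0$. For the minimiser of (1), the walker instead uses the rates $\lambda_{ij}$ and has no time limit. Write $\mathbf E$ for the average over the walker, and put

$$\delta_{ij}=|\theta(t_i)-\theta(t_j)|,\qquad Q=\sum_{\text{jumps }i\to j}\delta_{ij}^2 .$$

**Theorem 3 (The walker's squared jumps give the error).** *Assume (A2). There is $K\ge1$ such that the following holds for the minimiser under every path, and for the result of (9) under every schedule and every $\beta$. For $0<\zeta<1$ and $b=\zeta^2/(32K^4)$,*

$$(1-\zeta)\,\mathbf E\min(Q,b)\le V\le\mathbf E\min(Q+K^2Q^2,\,4\sigma^2),\qquad \mathcal E\le\mathbf E\min(KQ,\,2\sigma). \tag{10}$$

*In particular, $\mathcal E$ and $V$ both lie within constant factors of $\mathbf E\min(Q,1)$.*

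On $N$ equally spaced links, a walker that only descends has $Q=\Theta^2/N$. An unbiased walker makes about $N^2$ jumps, so its $Q$ does not shrink with $N$. The next theorem gives the best that symmetric rates can do between these cases.

**Theorem 4 (The exact price of minimising the loss).** *Assume (A2). Let $V_{\min}(R)$ be the infimum of $V$ over the minimisers for all paths of resistance at most $R$. Let $V_{\rm train}(S)$ be the infimum of $V$ after training by (9) with $\beta=1$, over all schedules with budget $S$. Then*

$$\lim_{R\to\infty}V_{\min}(R)\log R\ =\ \lim_{S\to\infty}V_{\rm train}(S)\log S\ =\ 2\Theta^2. \tag{11}$$

*Exponential paths, held fixed during training, attain both limits. The corresponding infima of $\mathcal E$ have exact order $1/\log R$ and $1/\log S$.*

*Finally, there is $C$ such that for every small $\varepsilon$, under a suitable exponential path, every network with loss at most $(1+e^{-C/\varepsilon})\min\mathcal L$ has $\mathcal E<\varepsilon$.*

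For the lower bound, note that symmetric rates can move the walker's distribution only by spreading it out. The entropy that a budget $S$ can usefully produce is about $\log S$, and covering the distance $\Theta$ with that much entropy forces $Q$ to be about $2\Theta^2/\log S$ or more. Curricula, shrinking gaps and long links therefore do not improve even the leading constant. The last statement shows that the exponent in (8) has the right order.

**Proposition 5 (A partial stop-gradient removes the cost).** *Assume (A2) and fix $\beta<1$. For large $S$, training by (9) with the uniform path on a suitable evenly spaced chain gives $\mathcal E\le C_\beta/S$.*

In this model, error $\varepsilon$ thus needs a budget exponential in $1/\varepsilon$ when $\beta=1$, and a budget $O(1/\varepsilon)$ for each $\beta<1$.

## 5 THE UNSQUARED NORM AND THE LIMITS OF THE MODEL

On CIFAR-10, Geng et al. (2025) use the unsquared loss $\mathcal L^{(1)}(Y)=\sum_{i<j}\lambda_{ij}\mathbb E|Y_i-Y_j|$. No bound like (7) holds for this loss and all data. With $a=0$, one link and $\rho$ uniform on $\{-1,1\}$, the minimiser is the posterior median $\operatorname{sign}(x)$, which is an exact generator. The exponentially small margin nevertheless appears already for Gaussian data and affine networks.

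**Proposition 6 (The margin of the unsquared loss).** *Let $\rho=\mathcal N(0,\varsigma^2I)$ with $\varsigma>0$. For every training path and every $\varepsilon>0$, some network of the form $f(x,t_i)=h_ix+w_i$ has $\mathcal E\ge\varepsilon$ and $\mathcal L^{(1)}(Y)\le(1+\eta_\varepsilon)\,\mathcal L^{(1)}(Y^*)$.*

We do not prove the sharp law (11) for the unsquared loss. Our statements about the budget concern (9), which has exact gradients, one learning rate and no shared weights. They do not cover finite steps, or learning rates that vary with the level and so break the symmetry of the rates. Theorem 1, Corollary 2 and Proposition 6 concern the loss itself and do not depend on the optimiser.

## 6 CONCLUSION

A training path can make the squared consistency loss certify the generator to accuracy $\varepsilon$. Its resistance must then be exponential in $1/\varepsilon$, and the loss must be known to exponentially small relative precision. Fast training and a reliable loss are therefore conflicting aims, and (11) gives the exact trade-off. In the chain model the stop-gradient avoids this trade-off, and saves an exponential factor in the budget.

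## A PROOFS

**Relation to earlier results.** The one-way walker and the resistance of a chain come from Anonymous (2027). Li et al. (2025) compare successive conditional expectations along a chain with the ideal map, and our upper bound on $\mathcal E$ in Theorem 3 is an argument of that kind. The combination of Cauchy–Schwarz with inequality (14) below is the method behind the speed limit of Shiraishi et al. (2018). We add the identity (6), a lower bound on the variance lost along an arbitrary route, and a form of the speed limit that allows a truncated cost and does not depend on the number of levels.

We use three elementary facts. The sums in (3), taken over all $i\ge0$, add to zero, so the sum at $i=0$ is $-1$. Hence, for any scalars or random vectors $\phi_i$,

$$\sum_{i<j}\lambda_{ij}(g_i-g_j)(\phi_i-\phi_j)=\phi_N-\phi_0. \tag{12}$$

Taking $\phi=g$ gives $\sum_{i<j}\lambda_{ij}(g_i-g_j)^2=R$. Cauchy–Schwarz in (12) then gives

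$$\|U_N-U_0\|^2\le R\,\mathcal L(U) \tag{13}$$

for any square-integrable $U_0,\dots,U_N$. Because the logarithmic mean is at most the arithmetic mean,

$$\frac{(x-y)^2}{x+y}\le\tfrac12(x-y)(\log x-\log y)\qquad(x,y>0). \tag{14}$$

The links connect all levels, so $\mathcal L^{1/2}$ is a Hilbert norm on differences of networks, equivalent to the product $L^2$ norm. The minimiser $\hat Y$ therefore exists and is unique. It satisfies $\mathcal L(Y)=\mathcal L(\hat Y)+\mathcal L(Y-\hat Y)$ for every network $Y$, and it is characterised by

$$\sum_j\lambda_{ij}\big(\hat Y_i-\Pi_{t_i}\hat Y_j\big)=0\qquad(i\ge1). \tag{15}$$

### A.1 PROOFS OF THEOREM 1 AND COROLLARY 2

*Proof of Theorem 1.* Calibration says that $\sum_j\lambda_{ij}\langle Y_i-Y_j,Y_i\rangle=0$ for $i\ge1$. Equivalently,

$$\sum_j\lambda_{ij}\big(\|Y_i\|^2-\|Y_j\|^2+\|Y_i-Y_j\|^2\big)=0.$$

Multiply by $g_i$ and sum over $i$, using $g_0=0$. By (12) with $\phi_i=\|Y_i\|^2$, the first two terms contribute $\|Y_N\|^2-\sigma^2=-V$. The third contributes the right side of (6), which proves (6).

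Since $Y_N$ is a function of $X_T$, we have $\|Y_N-Y_0\|^2\ge M$. By (13), $\omega=2R\,\mathcal L(Y)/M\ge2$.

Let $\mu>0$. Apply (12) with $\phi=Y$, and then Cauchy–Schwarz:

$$M\le\Big(\sum_{i<j}\lambda_{ij}(g_i+g_j+2\mu)\|Y_i-Y_j\|^2\Big)\Big(\sum_{i<j}\lambda_{ij}\frac{(g_i-g_j)^2}{g_i+g_j+2\mu}\Big).$$

The first factor is $V+2\mu\mathcal L(Y)$. By (14), and (12) with $\phi_i=\log(g_i+\mu)$, the second is at most $\frac12\log(1+R/\mu)$.

Choose $\mu=R/(\omega^2-1)$. The second factor is then at most $\log\omega$, and

$$2\mu\mathcal L(Y)=\frac M{\omega-1/\omega}\le\frac M{2\log\omega}.$$

Hence $V\ge M/(2\log\omega)$, and (2) gives (7). The proof has not used that the $p_{ij}$ sum to one. □

*Proof of Corollary 2.* Each $\hat Y_i$ has mean zero, because subtracting the means cannot increase the loss and the minimiser is unique. If $\hat Y$ has error at least $\varepsilon$, we are done. Otherwise (7) gives $2R\,\mathcal L(\hat Y)/M>e^{M/(4\sigma\varepsilon)}$, that is, $\varepsilon^2/R<\eta_\varepsilon\mathcal L(\hat Y)$.

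Take a vector $w$ with $|w|=\varepsilon$ and put $Y_i=\hat Y_i+g_iw/R$. The loss rises by $\varepsilon^2R^{-2}\sum_{i<j}\lambda_{ij}(g_i-g_j)^2=\varepsilon^2/R$. The generator now has mean $w$ and the target has mean zero, so $\mathcal E\ge\varepsilon$. □

### A.2 PROOF OF THEOREM 3

**Lemma 7 (One jump).** *Assume (A2). The speed $\|\dot Y_t^*\|$ lies between two positive constants on $[a,T]$. There is $K\ge1$ such that for all $r,t\in[a,T]$, with $\delta=|\theta(t)-\theta(r)|$ and $\Xi=Y_r^*-\Pi_tY_r^*$,*

$$\|\Pi_tY^*_r-Y_t^*\|\le K\delta^2,\qquad\|\Xi\|\ge\max(\delta/K,\ \delta-K\delta^2),\qquad\|\Pi_r\Xi\|\le2K\delta^2. \tag{16}$$

*Proof.* We have $v(x,t)=(x-\mathbb E[x_0\mid X_t=x])/t$, and the posterior of $x_0$ is proportional to $\exp\{x\cdot y/t^2-|y|^2/(2t^2)\}\rho(dy)$. For bounded data, differentiating under the integral shows that $v$ is smooth on $\mathbb R^d\times[a,T]$, that $\nabla v$ and $\nabla^2v$ are bounded, and that $|v|+|\partial_tv|\le C(1+|x|)$. For $\rho=\mathcal N(0,\Sigma)$ the same holds because $v=t(\Sigma+t^2I)^{-1}x$.

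By Grönwall's inequality, $\nabla f^*$ and $\nabla^2f^*$ are bounded, and $|f^*(x,t)-f^*(x',t)|\ge|x-x'|/L$ for some $L$. Since $f^*$ is constant along the ODE, $\partial_tf^*=-\nabla f^*\,v$. Evaluating at $(X_t,t)$, we get

$$\dot Y_t^*=\nabla f^*\,(z-v),\qquad \ddot Y^*_t=\nabla^2f^*[z-v,z-v]-\nabla f^*\{\nabla v\,(2z-v)+\partial_tv\}.$$

Both are bounded by $C(1+|x_0|+|z|)^2$, which is square-integrable, and $\Pi_t\dot Y_t^*=0$. Taylor's formula gives $\|Y_r^*-Y_t^*-(r-t)\dot Y_t^*\|\le C(r-t)^2$. As the speed is Lipschitz, it follows that

$$\|\Pi_tY_r^*-Y_t^*\|\le C(r-t)^2,\qquad \|\Xi\|\ge\delta-C'(r-t)^2.$$

Next, $X_r=(r/t)X_t+(1-r/t)x_0$. Write the conditional variance given $X_t$ as half the mean squared difference of two conditionally independent copies. The lower Lipschitz bound then gives

$$\|\Xi\|\ge\frac{|t-r|}{LT}\,\|x_0-\Pi_tx_0\|\ge c\,|t-r|.$$

The last step holds because the denoising error is nondecreasing in $t$, and is positive at $t=a>0$, where the posterior is equivalent to $\rho$.

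Since $\|Y_r^*-Y_t^*\|\ge\|\Xi\|$, the speed is at least $c$. So $\delta$ and $|t-r|$ are comparable, and the first two bounds in (16) follow. The third follows from the first, because $\Pi_r\Xi=(Y_r^*-\Pi_rY_t^*)+\Pi_r(Y_t^*-\Pi_tY^*_r)$. □

**The generator is an average over routes.** List the noise levels that the walker visits in reverse order, $r_0=a,r_1,\dots,r_n=T$. Put $Z_0=X_a$ and $Z_k=\Pi_{r_k}Z_{k-1}$. We claim that $Y_N=\mathbf EZ_n$.

Let $U_i(s)$ be the corresponding average for a walker that starts at level $i$ with time $s$ remaining, and let $c_i=\sum_jc_{ij}$. Then $U_0=X_a$. For $i\ge1$, conditioning on the first jump gives

$$U_i(s)=e^{-\int_0^sc_i}\,\Pi_{t_i}X_a+\int_0^se^{-\int_{s'}^sc_i}\sum_jc_{ij}(s')\,\Pi_{t_i}U_j(s')\,ds'.$$

This is the integrated form of the linear system (9), whose solution is unique. Without a time limit the walker stops almost surely, and conditioning on the first jump gives (15). The claim follows in both cases.

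**Upper bounds.** Fix a route. Put $\delta_k=|\theta(r_k)-\theta(r_{k-1})|$, $Q_k=\sum_{l\le k}\delta_l^2$ and $H_k=Z_k-Y^*_{r_k}$, which is a function of $X_{r_k}$. We have $H_0=0$, and (16) gives $\|H_k\|\le\|H_{k-1}\|+K\delta_k^2$. Hence $\|H_k\|\le KQ_k$. Also $\|H_n\|\le2\sigma$. The bound on the error follows from $\mathcal E\le\|Y_N-Y_T^*\|\le\mathbf E\|H_n\|$.

All $Y_t^*$ have norm $\sigma$, so

$$\begin{aligned}\langle Z_{k-1},Y^*_{r_{k-1}}\rangle-\langle Z_k,Y^*_{r_k}\rangle&=\tfrac12\|Y^*_{r_k}-Y^*_{r_{k-1}}\|^2+\langle H_{k-1},\,Y^*_{r_{k-1}}-\Pi_{r_{k-1}}Y^*_{r_k}\rangle\\&\le\tfrac12\delta_k^2+K^2Q_{k-1}\delta_k^2 .\end{aligned}$$

Summing, and using $\sum_kQ_{k-1}\delta_k^2\le Q^2/2$, gives $2(\sigma^2-\langle Z_n,Y^*_T\rangle)\le Q+K^2Q^2$. The left side is also at most $4\sigma^2$. Expanding $\|Y_N-Y_T^*\|^2\ge0$ shows that $V\le2(\sigma^2-\langle Y_N,Y_T^*\rangle)$. Averaging over routes gives the upper bound on $V$.

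**Lower bound.** Put $\Xi_k=(I-\Pi_{r_k})Y^*_{r_{k-1}}$. The variance lost at step $k$ is nonnegative, and by (16) it satisfies

$$\begin{aligned}\|Z_{k-1}\|^2-\|Z_k\|^2&=\|\Xi_k+(I-\Pi_{r_k})H_{k-1}\|^2\\&\ge\|\Xi_k\|^2+2\langle\Pi_{r_{k-1}}\Xi_k,H_{k-1}\rangle\ \ge\ \|\Xi_k\|^2-4K^2Q_{k-1}\delta_k^2 .\end{aligned}$$

Consider the steps with $Q_{k-1}<b$. For these, $4K^2Q_{k-1}\le\zeta^2/(8K^2)$, and their $\delta_k^2$ sum to at least $\min(Q,b)$.

If one of them has $\delta_k>\zeta/(4K)$, that step alone loses at least $\delta_k^2/(2K^2)\ge b$. Otherwise each loses at least $\{(1-\zeta/4)^2-\zeta/2\}\delta_k^2\ge(1-\zeta)\delta_k^2$. In either case $\sigma^2-\|Z_n\|^2\ge(1-\zeta)\min(Q,b)$.

Convexity gives $\|Y_N\|^2\le\mathbf E\|Z_n\|^2$, which completes (10). The last sentence of the theorem follows from (10) with $\zeta=1/2$, together with (2). □

### A.3 PROOF OF THEOREM 4

Let $C_0=T\max_t\|\dot Y_t^*\|^2$. Because the $p_{ij}$ sum to one, $\sum_{i<j}\lambda_{ij}\delta_{ij}^2\le C_0$ for every path, and at every time of a schedule.

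**Lemma 8 (A speed limit for the walker).** *Consider the walker of a schedule with $\beta=1$ and budget at most $B$, or the walker of the minimiser for a path with resistance at most $B$. For $b,\mu>0$, the quantity $A=\mathbf E\min(Q,b)$ satisfies*

$$\Theta\le\sqrt A+\frac{2\Theta A}b+\sqrt{\tfrac12(A+2\mu C_0)\log(1+B/\mu)}. \tag{17}$$

*Proof.* Kill the walker independently at each jump $i\to j$ with probability $1-e^{-\delta_{ij}^2/b}$. The probability that it is ever killed is $\mathbf E(1-e^{-Q/b})\le A/b$. Put $\tilde\lambda_{ij}=\lambda_{ij}e^{-\delta_{ij}^2/b}$, $k_i=\sum_j(\lambda_{ij}-\tilde\lambda_{ij})$ and $\theta_i=\theta(t_i)$.

For $i\ge1$, let $\pi_i(u)$ be the probability that the walker is alive and at level $i$ at time $u$. Set $\pi_0=0$. The rates are symmetric, so $\dot\pi_i=\sum_j\tilde\lambda_{ij}(\pi_j-\pi_i)-k_i\pi_i$ for $i\ge1$. For any numbers $\phi_i$ with $\phi_0=0$, this gives

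$$-\sum_i\phi_i\dot\pi_i=\sum_{i<j}\tilde\lambda_{ij}(\pi_i-\pi_j)(\phi_i-\phi_j)+\sum_ik_i\pi_i\phi_i. \tag{18}$$

The integral $\int\sum_ik_i\pi_i\,du$ is at most the probability of being killed. Since $xe^{-x}\le1-e^{-x}$,

$$\int\sum_{i<j}\tilde\lambda_{ij}(\pi_i+\pi_j)\,\delta_{ij}^2\,du\ \le\ b\int\sum_ik_i\pi_i\,du\ \le\ A. \tag{19}$$

*Schedules.* Let the budget be $S\le B$, and put $F=\int_0^S\sum_{i<j}\tilde\lambda_{ij}(\pi_i-\pi_j)(\theta_i-\theta_j)\,du$. Integrating (18) with $\phi=\theta$ gives

$$\Theta\le\sum_i\pi_i(S)\theta_i+F+\Theta A/b.$$

A walker at level $i$ at time $S$ still makes its last jump, so $\theta_i\le\min(\sqrt Q,\Theta)$. Splitting according to whether $Q\le b$ gives $\sum_i\pi_i(S)\theta_i\le\sqrt A+\Theta A/b$.

Next take $\phi_i=\log(1+S\pi_i/\mu)$ in (18). The left side is $-\frac d{du}\sum_i\Phi(\pi_i)$, where $\Phi(x)=\int_0^x\log(1+Sy/\mu)\,dy\ge0$. Its integral is at most $\Phi(1)\le\log(1+S/\mu)$. The last sum in (18) is nonnegative, so (14) gives

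$$\int_0^S\sum_{i<j}\tilde\lambda_{ij}\frac{(\pi_i-\pi_j)^2}{\pi_i+\pi_j+2\mu/S}\,du\le\tfrac12\log(1+S/\mu).$$

By (19), $\int_0^S\sum_{i<j}\tilde\lambda_{ij}(\pi_i+\pi_j+2\mu/S)\,\delta_{ij}^2\,du\le A+2\mu C_0$. Cauchy–Schwarz now bounds $F$ by the last term of (17).

*Minimisers.* Put $G_i=\int_0^\infty\pi_i\,du$. Without killing, these occupation times would solve (3), so $G_N\le g_N\le B$. Integrating (18) with $\phi$ constant in time gives

$$\phi_N=\sum_{i<j}\tilde\lambda_{ij}(G_i-G_j)(\phi_i-\phi_j)+\sum_ik_iG_i\phi_i.$$

With $\phi=\theta$ this gives $\Theta\le F+\Theta A/b$, where now $F=\sum_{i<j}\tilde\lambda_{ij}(G_i-G_j)(\theta_i-\theta_j)$. With $\phi_i=\log(1+G_i/\mu)$ and (14), it gives

$$\sum_{i<j}\tilde\lambda_{ij}\frac{(G_i-G_j)^2}{G_i+G_j+2\mu}\le\tfrac12\log(1+B/\mu).$$

By (19), $\sum_{i<j}\tilde\lambda_{ij}(G_i+G_j+2\mu)\delta_{ij}^2\le A+2\mu C_0$. Cauchy–Schwarz again gives (17). □

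**The lower bounds.** Fix $\zeta$, take $b$ from Theorem 3, and put $\mu=(\log B)^{-2}$. Either $A>2\Theta^2/\log B$, or the first two terms of (17) tend to zero as $B\to\infty$. In both cases $A\log B\ge2\Theta^2-o(1)$, uniformly over paths and schedules.

Theorem 3 gives $V\ge(1-\zeta)A$. Letting $\zeta\to0$ shows that both lower limits in (11) are at least $2\Theta^2$. The lower bounds on $\mathcal E$ follow from (2).

**A biased walk.** Suppose that a walker on a chain, with no time limit, steps down from each interior level with probability $(1+\nu)/2$, where $0<\nu\le1$. From the top it always steps down. Couple it to the walk on $\mathbb Z$ with the same bias, using the same coins. It stays at or below that walk, so its number of jumps $n$ is at most the number $n^*$ that the free walk needs to descend $N$ levels.

The variable $n^*$ is a sum of $N$ independent passage times, each with mean $1/\nu$ and variance $(1-\nu^2)/\nu^3$. Thus

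$$n\le n^*,\qquad\mathbf En^*=N/\nu,\qquad\operatorname{Var}n^*\le N/\nu^3. \tag{20}$$

**The upper bounds.** On the exponential path (5), $\nu=\tanh(\Lambda/2N)$, so $N\nu\sim\Lambda/2$ as $\Lambda\to\infty$. Without a time limit $Q=n\Theta^2/N^2$, and (20) gives

$$\mathbf EQ\le\frac{\Theta^2}{N\nu}=\frac{2\Theta^2+o(1)}\Lambda,\qquad\mathbf EQ^2\le\frac{\Theta^4}{(N\nu)^2}+\frac{\Theta^4}{(N\nu)^3}=O(\Lambda^{-2}).$$

By Theorem 3, the minimiser has $V\le(2\Theta^2+o(1))/\Lambda$ and $\mathcal E\le C_1/\Lambda$.

Since $\sum_i\lambda_{i-1,i}(t_i-t_{i-1})=1$, the largest rate is at least $1/T$, and so every rate is at least $e^{-\Lambda}/T$. The resistance is therefore at most $NTe^\Lambda$. The walker's mean stopping time is at most $Te^\Lambda N/\nu=O(\Lambda^3e^\Lambda)$.

Take $\Lambda=\log B-5\log\log B$. For large $B$ the resistance is below $B$, which proves the upper bounds for minimisers. With budget $S=B$, Markov's inequality shows that the time limit changes the route with probability $O(\log^{-2}B)$. The quantities averaged in (10) are bounded, so this adds only $O(\log^{-2}B)$ to the upper bounds. This proves (11) and the statements about $\mathcal E$.

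**The margin.** Take $\Lambda=2C_1/\varepsilon$, so that the minimiser has error at most $\varepsilon/2$. Suppose that $\mathcal L(Y)\le(1+\eta)\mathcal L(\hat Y)$. By (13) and $\mathcal L(\hat Y)\le dT$,

$$\|Y_N-\hat Y_N\|^2\le R\,\mathcal L(Y-\hat Y)\le\eta\,dNT^2e^\Lambda .$$

For $\eta=e^{-3C_1/\varepsilon}$ and small $\varepsilon$, this is below $\varepsilon^2/4$. Hence $Y$ has error below $\varepsilon$. □

### A.4 PROOF OF PROPOSITION 5

On an evenly spaced chain with the uniform path, every link has rate $1/(T-a)$. The walker has bias $\nu=(1-\beta)/(1+\beta)$. Take $N=\lfloor\nu S/(2T)\rfloor$.

Without a time limit, Lemma 7 gives $Q\le Cn/N^2$, so $\mathbf EQ\le C/(\nu N)$ by (20). The stopping time is stochastically dominated by a sum of $n^*$ independent exponential variables of mean $T$. This sum has mean $TN/\nu\le S/2$ and variance $T^2(\mathbf En^*+\operatorname{Var}n^*)=O_\beta(S)$.

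By Chebyshev's inequality, the time limit changes the route with probability $O_\beta(1/S)$. Theorem 3 now gives $\mathcal E=O_\beta(1/S)$. □

### A.5 PROOF OF PROPOSITION 6

Let $\kappa=\mathbb E|z|/\sqrt d$. We first show that a centred isotropic Gaussian vector $D$ with $\|D\|\le\ell$, where $\ell>0$, satisfies

$$\mathbb E|D+w|\le\kappa\Big(\ell+\frac{|w|^2}{2\ell}\Big)\qquad(w\in\mathbb R^d). \tag{21}$$

By Jensen's inequality we may assume that $\|D\|=\ell$, and by scaling that $D=z$. Then $|z+w|^2$ is chi-squared with $d+2J$ degrees of freedom, where $J$ is Poisson with mean $|w|^2/2$. The mean $m_n$ of a chi variable with $n$ degrees of freedom satisfies $m_{n+2}=(1+1/n)m_n$. Hence $m_{d+2J}\le m_d\prod_{l=0}^{J-1}\{1+1/(d+l)\}=m_d(1+J/d)$, and averaging over $J$ gives (21).

Now consider linear networks $Y_i=h_iX_{t_i}$ with $h_0=1$. They include the ideal map. Their differences are centred isotropic Gaussians, so $\mathbb E|Y_i-Y_j|=\kappa\|Y_i-Y_j\|$.

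For $\zeta>0$, let $Y$ minimise $\mathcal M=\sum_{i<j}\lambda_{ij}\ell_{ij}$ over linear networks, where $\ell_{ij}=(\|Y_i-Y_j\|^2+\zeta)^{1/2}$. A minimiser exists because the links connect all levels. Since $\mathcal L^{(1)}(Y^*)>0$, comparison with the ideal map lets us fix $\zeta$ so small that

$$(1+\eta_\varepsilon/2)\,\kappa\mathcal M\le(1+\eta_\varepsilon)\,\mathcal L^{(1)}(Y^*).$$

We have $\mathcal L^{(1)}(Y)\le\kappa\mathcal M$, so we are done if $Y$ has error at least $\varepsilon$.

Otherwise, note that stationarity in $h$ makes $Y$ calibrated for the rates $\lambda'_{ij}=\lambda_{ij}/\ell_{ij}$. Let $g'$ and $R'$ be their voltage and resistance. The squared loss of $Y$ under these rates is at most $\mathcal M$, so (7) gives $\varepsilon^2/R'<\eta_\varepsilon\mathcal M$.

Add $g_i'w/R'$ to $Y_i$, with $|w|=\varepsilon$. The new generator has mean $w$, so its error is at least $\varepsilon$. By (21), its unsquared loss is at most

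$$\kappa\Big(\mathcal M+\frac{\varepsilon^2}{2R'^2}\sum_{i<j}\lambda'_{ij}(g'_i-g'_j)^2\Big)=\kappa\Big(\mathcal M+\frac{\varepsilon^2}{2R'}\Big)\le(1+\eta_\varepsilon/2)\,\kappa\mathcal M .\qquad\square$$
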